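\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\E}{\mathbb{E}}

\title{Lagrangian Duality is Complete for Deterministic Immediate Dispatch\\ on Arbitrarily Many Unrelated Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Primal-dual and dual-fitting arguments are standard ways to obtain competitive algorithms on unrelated machines. We show that they reach the optimal competitive ratio. Our results concern deterministic algorithms that dispatch each job on arrival, objectives that are sums of machine costs (under a compactness condition), and ratios that hold for every number of machines.

First, suppose that the scheduling problem of one machine is convex, as in speed scaling with deadlines. Then every achievable ratio is achieved by a primal-dual algorithm in which each machine posts prices that depend only on its own jobs. The achievable ratios are characterized by inequalities on a single machine, and restricted assignment is already the worst case. Second, without convexity, every ratio achievable against the optimum is achievable against the Lagrangian bound that relaxes the assignment constraints. So dual fitting loses nothing, even when there is a duality gap. Posted prices can then be strictly weaker.

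As applications, we find the exact optimal ratio in this class of algorithms for energy plus lost values under a general convex power function, for total flow-time at every speed $s>1$, and for weighted flow-time at every speed $s\ge2$.
\end{abstract}

\tableofcontents

\section{Introduction}

In online scheduling on unrelated machines, jobs arrive over time and each job may look different on each machine. An \emph{immediate-dispatch} algorithm sends a job to one machine as soon as it arrives, and never moves it. It also decides how each machine orders its jobs and how fast it runs. The algorithm is \emph{$\rho$-competitive} if its cost never exceeds $\rho$ times the offline optimum. Under \emph{resource augmentation}, its machines are faster than those of the optimum.

Many of the best algorithms in this area come from duality \cite{AGK,GKP,DH,Ng13}. Nguyen \cite{Ng14} organized the technique into two approaches based on Lagrangian weak duality. In the \emph{primal-dual} approach, used for convex problems, the dual variables are built online and guide the decisions. In the \emph{dual-fitting} approach, used for non-convex problems, they are chosen afterwards and only certify the ratio. He suggested that duality may be the right tool for online scheduling.

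There are three reasons to doubt this. The dual bound can be smaller than the optimum. A dual variable that is fixed on arrival cannot use later information. And a rule that compares one number per machine ignores most of the state of the system. When a duality argument fails to give a ratio, one therefore does not know whether the problem or the method is at fault. We resolve this question for deterministic immediate dispatch and ratios independent of the number of machines.

\subsection{Approaches and Contribution}

The objective is a sum of machine costs. The cost of a machine may be any function of its jobs and its schedule, subject to a compactness condition that holds in the usual models. The optimum may be charged by a different function, so resource augmentation is included. We call a ratio \emph{achievable} if, for every number of machines, some deterministic immediate-dispatch algorithm attains it.

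\paragraph{Primal-dual approach.}
In a \emph{price algorithm}, each machine posts a price for the new job and the cheapest machine takes it. The prices and the schedule of a machine depend only on the jobs it has received. The winning price, suitably scaled, is the dual variable of the job. The analysis consists of one family of inequalities on a single machine.

We call the machines \emph{convex} if a mixture of two single-machine policies can always be replaced by one policy that is no worse. This covers speed scaling with deadlines or with fractional flow-time, and total flow-time at fixed speed. It also covers every pure assignment problem, whatever its cost function.

\begin{quote}
\emph{For convex machines, a ratio is achievable if and only if the single-machine inequalities have a solution, and then a price algorithm achieves it} (Theorem~\ref{thm:pd}).
\end{quote}

The matching lower bound uses only \emph{restricted assignment}, where a job is the same on all machines allowed to run it. Hence, for convex machines, unrelated machines are exactly as hard as restricted assignment. The same ratio extends to jobs that occupy several machines, as in routing, and to rejection penalties if it is at least $1$ (Corollary~\ref{cor:transfer}).

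If the inequalities have no solution, separation gives a distribution over single-machine inputs. The main work is to turn this distribution into one instance that defeats a given algorithm. The algorithm chooses which machine receives each job, and it can prepare some machines in advance. We neutralize the preparation by grouping machines according to their cost-to-go. We then release jobs in batches, and let the optimum run each batch on the machines that the algorithm uses for the next one.

\paragraph{Applications.}
The theorem reduces lower bounds to calculations on one machine. We use it to find the smallest achievable ratio in two problems.
\begin{enumerate}
\item For energy plus lost values, with any convex power function $P$ that vanishes only at $0$, the ratio is
\[
R(P)=\sup_{w}\ \frac{\sum_{k\ge1}2^{-k}P(w_1+\dots+w_{k-1})}{\sum_{k\ge1}2^{-k}P(w_k)},
\]
where $w$ ranges over non-zero, non-negative sequences of finite support (Theorem~\ref{thm:energy}).
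\item For preemptive total flow-time at speed $s$, the ratio is $s/(s-1)$ when $1<s\le2$ and $4/s$ when $s\ge2$. For $s\ge2$ the same holds with weights (Theorem~\ref{thm:flow}). In particular, ratio $1$ is achievable exactly when $s\ge4$.
\end{enumerate}

\paragraph{Dual-fitting approach.}
Relaxing the constraints that assign each job once gives a Lagrangian lower bound $D\le\OPT$. It is the value of the configuration linear program, and it can be smaller than $\OPT$.

\begin{quote}
\emph{With or without convexity, if $\rho$ is achievable, then for every number of machines some algorithm has cost at most $\rho D$ on all instances} (Theorem~\ref{thm:df}).
\end{quote}

The proof plays many copies of a hard input at once and shares jobs between them. The optimum can then realize a fractional solution, while the algorithm gains nothing.

For non-convex machines without augmentation, price algorithms still achieve $\rho^2$ (Corollary~\ref{cor:square}). However, Theorem~\ref{thm:gap} gives a non-convex model in which ratio $1$ is achievable and the single-machine inequalities cannot be solved below $9/8$. So convexity cannot be dropped from Theorem~\ref{thm:pd}.

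\paragraph{Scope.}
Our theorems do not cover randomized, fractional or delayed dispatch, migration, or ratios that grow with the number of machines. The lower bounds use many jobs with equal release times, dispatched one by one. The general theorems make no claim about running time.

\subsection{Related work}

Chadha et al.\ \cite{CGKM} gave a $(1+\epsilon)$-speed $O(1/\epsilon^2)$-competitive algorithm for weighted flow-time on unrelated machines. Anand, Garg and Kumar \cite{AGK} obtained $O(1/\epsilon)$ by dual fitting. The algorithm of Section~\ref{sec:flow} is theirs, and our upper bound sharpens their analysis. Without release dates, the tight constant $4$ for greedy dispatch is known; see \cite{GMUX}. Primal-dual algorithms for energy objectives appear in \cite{GKP,DH,KP,Ng14}. For load balancing with cost $z^\alpha$, Caragiannis \cite{Car} showed that greedy is an optimal deterministic algorithm. Li, Li and Nagarajan \cite{LLN} proved the bound $(2^{1/\alpha}-1)^{-\alpha}$ for network design with exponents up to $\alpha$.

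The closest framework is that of Nguyen \cite{Ng17}. He uses configuration programs to show that greedy is competitive when the costs are \emph{smooth}. Our inequalities are a form of smoothness with free prices in place of marginal costs, and with time and scheduling decisions added. Their sufficiency follows his argument. Our contribution is their necessity. Roughgarden \cite{Rou} proved an analogous statement for equilibria: smoothness gives the exact price of anarchy of congestion games.

Optimality among all online algorithms was known for particular families. Devanur and Jain \cite{DJ} proved it for primal-dual matching with any concave return. Banerjee, Deo-Campo Vuong and Kleinberg \cite{BDK} proved it for water-filling in fractional allocation. Kesselheim et al.\ \cite{KMPS} derive algorithms from the minimax principle by matching the posterior mean of the optimum, and the balance condition of Section~\ref{sec:pd} has the same form as their rule. Offering jobs to a shrinking set of machines is a classical device \cite{ANR,Car}. Passing between algorithms and strategies in a finite game follows Ben-David et al.\ \cite{BBKTW}. We know of no earlier completeness theorem for general machine costs with online scheduling decisions.

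\subsection{Organization}

Section~\ref{sec:frame} presents the model, weak duality and the batching construction. Section~\ref{sec:pd} treats convex machines. Sections~\ref{sec:energy} and~\ref{sec:flow} give the applications, and Section~\ref{sec:df} treats non-convex machines.

\section{Framework for Online Assignment over Time}\label{sec:frame}

\paragraph{One machine.}
There is a set of job \emph{types}. Each type $\tau$ has a release time $r(\tau)\ge0$ and may carry other data, such as a volume and a deadline. A \emph{history} is a finite sequence of types with non-decreasing release times. We write $g\preceq h$ if $g$ is a prefix of $h$. A \emph{model} consists of the types and the following objects.
\begin{itemize}
\item A non-empty compact Hausdorff space $Y$ of \emph{plans}. A plan is the schedule that the machine follows if no further job arrives.
\item Closed equivalence relations $\sim_t$ on $Y$, read as ``agree before time $t$''. If $t\le t'$ and $y\sim_{t'}y'$, then $y\sim_t y'$.
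\item A cost $c(h,y)\in(-\infty,+\infty]$ that is lower semicontinuous in $y$. Infeasible plans have infinite cost. Put $c_*(h)=\min_y c(h,y)>-\infty$.
\item A benchmark cost $\opt(O)\in\mathbb R$ for each finite multiset $O$ of types.
\end{itemize}
No relation between $c$ and $\opt$ is assumed, and profits can be written as negative costs. The appendix checks the topological conditions for the usual scheduling models.

A \emph{policy} is an online algorithm for one machine. Formally, it is a map $\sigma$ from histories to plans with $\sigma(g\tau)\sim_{r(\tau)}\sigma(g)$. The policies form a compact space in the product topology. The model is \emph{convex} if for all policies $\sigma,\sigma'$ and all $\theta\in(0,1)$ there is a policy $\sigma''$ with
\[
c(h,\sigma''(h))\le\theta\,c(h,\sigma(h))+(1-\theta)\,c(h,\sigma'(h))\qquad\text{for every }h.
\]
In particular, every model with only one plan is convex.

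\paragraph{The problem.}
An instance on $m$ machines is a finite sequence of jobs with non-decreasing release times $r_j$. Job $j$ has a non-empty set of allowed machines. On each allowed machine $i$ it has a type $\tau_{ij}$ with release time $r_j$. In a \emph{restricted-assignment} instance, $\tau_{ij}$ does not depend on $i$.

An algorithm starts with a plan $y_i$ for each machine. When $j$ arrives, the algorithm assigns it to an allowed machine, and may replace every $y_i$ by some $y_i'\sim_{r_j}y_i$. It is deterministic and may use everything revealed so far. Its cost is $\ALG=\sum_i c(h_i,y_i)$, evaluated at the final histories and plans. The optimum $\OPT$ is the minimum of $\sum_i\opt(O_i)$ over all assignments, where $O_i$ is the multiset of types assigned to $i$. Throughout, $\rho>0$, and $\rho$-competitive means $\ALG\le\rho\,\OPT$ on every instance.

\paragraph{Formulation.}
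Let $J_i$ be the set of jobs allowed on machine $i$. For $O\subseteq J_i$, let $\opt_i(O)$ be the benchmark cost of their types on $i$. Relaxing the assignment constraints gives
\[
L(\lambda)=\sum_j\lambda_j+\sum_i\min_{O\subseteq J_i}\Bigl(\opt_i(O)-\sum_{j\in O}\lambda_j\Bigr),\qquad D=\max_\lambda L(\lambda)\le\OPT .
\]
By linear programming duality,
\begin{equation}\label{eq:config}
D=\min\Bigl\{\sum_{i,O}\opt_i(O)\,x_{i,O}\ :\ \sum_O x_{i,O}=1\ \ \forall i,\quad\sum_i\sum_{O\ni j}x_{i,O}=1\ \ \forall j,\quad x\ge0\Bigr\}.
\end{equation}

\paragraph{Algorithm.}
A \emph{price system} is a policy $\sigma$ together with a real price $\pi(g,\tau)$ for each history $g\tau$. In the corresponding \emph{price algorithm}, every machine follows $\sigma$. Job $j$ goes to an allowed machine minimizing $\pi(g_{ij},\tau_{ij})$, where $g_{ij}$ is the history of machine $i$ when $j$ arrives.

The total price collected along $h$ is $\Phi(h)=\sum_{g\tau\preceq h}\pi(g,\tau)$. An \emph{offer of $h$} is a pair $(g,\tau)$ such that $h=gg'$ and $g\tau g'$ is a history. It describes a job that the machine could have been asked to price on its way to $h$. For a multiset $Q$ of offers, $\pi(Q)$ is the sum of their prices and $\opt(Q)$ is the benchmark cost of their types. The system is \emph{$\rho$-valid} if
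\begin{equation}\label{eq:valid}
c(h,\sigma(h))+\pi(Q)\ \le\ \Phi(h)+\rho\,\opt(Q)
\end{equation}
for every history $h$ and every finite multiset $Q$ of offers of $h$.

\begin{lemma}[Weak duality]\label{lem:weak}
For a $\rho$-valid system, put $\lambda_j=\frac1\rho\min_i\pi(g_{ij},\tau_{ij})$. Then the price algorithm satisfies $\ALG\le\rho L(\lambda)\le\rho\,\OPT$.
\end{lemma}
\begin{proof}
For $j\in J_i$, the pair $(g_{ij},\tau_{ij})$ is an offer of $h_i$ with price at least $\rho\lambda_j$. So (\ref{eq:valid}) gives
\[
c(h_i,\sigma(h_i))\le\Phi(h_i)+\rho\Bigl(\opt_i(O)-\sum_{j\in O}\lambda_j\Bigr)\qquad\text{for all }O\subseteq J_i .
\]
Minimize over $O$, sum over $i$, and use $\sum_i\Phi(h_i)=\rho\sum_j\lambda_j$.
\end{proof}

\paragraph{Pools.}
Both completeness proofs use the following construction. A \emph{block} is a copy of a fixed set of machines, and a \emph{kind} is a job for one block. We take $N$ blocks and fix an integer $B\ge2$. The notation $O(1)$ denotes a quantity bounded independently of $N$ and of the algorithm. It may depend on $B$ and on other fixed parameters.

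To release a job of kind $J$ \emph{to a set of blocks} is to release a single job that looks like $J$ on each of these blocks and is allowed nowhere else. A \emph{pool} is a set $X$ of blocks, together with integers $n_0\ge0$ and $n_J\ge0$ satisfying $B(n_0+\sum_J n_J)\le|X|$. Here $J$ ranges over finitely many kinds with a common release time. The adversary \emph{runs} the pool in $B$ batches, each as follows.
\begin{enumerate}
\item For each $J$, release $n_J$ jobs of kind $J$ one at a time, each to the blocks still in the pool. The block that receives the job leaves the pool.
\item Remove $n_0$ further blocks from the pool, chosen arbitrarily.
\end{enumerate}
The blocks that leave during a batch are its \emph{members}. Blocks that remain after the last batch are \emph{abandoned}, and no later job is allowed on them.

A \emph{slot} of a machine is a pair $(X,J)$, where the machine's block is a member of a batch of $X$, and $J$ is a kind of $X$ allowed on this machine. The slot has the type that $J$ has on this machine. Slots describe the jobs that we want the optimum to put there.

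\begin{lemma}[Shifting]\label{lem:shift}
Let an instance be produced by running $O(1)$ pools whose kinds come from a fixed finite set, with each block in at most $d$ pools. Give each machine $i$ a multiset $S_i$ of at most $d$ slots. Suppose that for every pool $X$ and kind $J$ of $X$, the members of each batch hold $n_J\pm O(1)$ slots $(X,J)$ in total. Then
\[
\OPT\le\sum_i\opt(S_i)+\frac{4dKN}{B}+O(1),
\]
where $K$ is the maximum of $|\opt(O)|$ over multisets of at most $2d$ types occurring in these kinds.
\end{lemma}
\begin{proof}
The members of batch $b+1$ were in the pool throughout batch $b$. So their slots $(X,J)$ can be filled with the jobs of kind $J$ from batch $b$. Fill as many as possible.

In a pool $X$, the jobs left over are those of the last batch and $O(1)$ others. The slots left empty are those of the first batch and $O(1)$ others. Each count is at most $|X|/B+O(1)$. Put every leftover job where the algorithm put it, which adds at most $d$ jobs to any machine.

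Since $\sum_X|X|\le dN$, all but $2dN/B+O(1)$ machines receive exactly the types of $S_i$. Each other machine has at most $2d$ jobs, so it costs at most $\opt(S_i)+2K$.
\end{proof}

\section{Primal-Dual is Complete for Convex Machines}\label{sec:pd}

\paragraph{The problem.}
Suppose that no $\rho$-valid price system exists. We must defeat every algorithm, including those that use the state of all machines. We first find an obstruction on one machine and then realize it on many.

\paragraph{Formulation.}
Let $\mu$ be a finitely supported distribution on pairs $(h,Q)$, where $Q$ is a finite multiset of offers of $h$. Write $Q(g,\tau)$ for the multiplicity of an offer. We call $\mu$ \emph{balanced} if
\begin{equation}\label{eq:balance}
\E_\mu[Q(g,\tau)]=\Pr\nolimits_\mu[g\tau\preceq h]\qquad\text{for every history }g\tau .
\end{equation}
Think of $h$ as the jobs of the algorithm and of $Q$ as the jobs of the optimum. Balance says that the two accept each offer equally often. An \emph{obstruction} is a balanced $\mu$ whose histories form a prefix-closed set and which satisfies
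\begin{equation}\label{eq:obstruction}
\inf_\sigma\E_\mu[c(h,\sigma(h))]>\rho\,\E_\mu[\opt(Q)].
\end{equation}

\begin{lemma}\label{lem:alt}
A convex model with no $\rho$-valid price system has an obstruction.
\end{lemma}
\begin{proof}
The \emph{violation} of a pair $(h,Q)$ is the left side of (\ref{eq:valid}) minus the right side. We claim that there are a finite set $\Gamma$ of pairs and an $\epsilon>0$ such that every system has a violation greater than $\epsilon$ in $\Gamma$.

Suppose not. Then every $c_*(h)$ is finite. Use the values of $\Phi$ as variables, with $\Phi(\emptyset)=0$ and $\pi(g,\tau)=\Phi(g\tau)-\Phi(g)$. If the pairs $(g\tau,\emptyset)$ and $(g,\{(g,\tau)\})$ have violation at most $1$, then
\[
c_*(g\tau)-\rho\,\opt(\emptyset)-1\ \le\ \Phi(g\tau)\ \le\ 2\Phi(g)+\rho\,\opt(\{\tau\})-c_*(g)+1 .
\]
By induction, there are numbers $M(h)$ such that $|\Phi(h)|\le M(h)$ whenever these bounds hold for all $g\tau\preceq h$.

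Take any finite $\Gamma$ and any $\epsilon\in(0,1]$. Add to $\Gamma$ the two pairs above for every prefix $g\tau$ of a history whose variable occurs in $\Gamma$. Choose a system with all these violations at most $\epsilon$, and set the variables that do not occur to $0$. This system lies in the compact space $\{\text{policies}\}\times\prod_h[-M(h),M(h)]$. Each condition ``violation at most $\epsilon$'' is closed. By the finite intersection property, one system satisfies all these conditions for all $\epsilon>0$. It is $\rho$-valid, which is a contradiction.

Fix $\Gamma$ and $\epsilon$ as in the claim. Let $H$ be the set of prefixes of histories $h$ with $(h,Q)\in\Gamma$, and let $\Sigma$ be the set of policies with finite cost on all of $H$. Define $\mu_0$ by drawing $h$ uniformly from $H$ and taking $Q=\{(g,\tau):g\tau\preceq h\}$. This distribution is balanced. If $\Sigma$ is empty, it is an obstruction.

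Otherwise, consider the vectors in $\mathbb R^\Gamma$ that dominate the violations of some system with $\sigma\in\Sigma$. This set is upward closed, and it is convex because the model is convex. It does not contain $(\epsilon,\dots,\epsilon)$. A separating hyperplane therefore gives a distribution $\mu_1$ on $\Gamma$ with
\[
\E_{\mu_1}\bigl[c(h,\sigma(h))+\pi(Q)-\Phi(h)-\rho\,\opt(Q)\bigr]\ge\epsilon\qquad\text{for all }\sigma\in\Sigma\text{ and all }\pi .
\]
The prices are unrestricted real numbers, so the coefficient of each $\pi(g,\tau)$ vanishes. This is (\ref{eq:balance}).

Put $\mu=(1-\theta)\mu_1+\theta\mu_0$. It is balanced and its set of histories is $H$. Costs on $H$ are bounded below, so for small $\theta>0$ every $\sigma\in\Sigma$ satisfies $\E_\mu[c(h,\sigma(h))-\rho\,\opt(Q)]\ge\epsilon/2$. For every other policy this expectation is infinite.
\end{proof}

The next lemma does not need convexity.

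\begin{lemma}\label{lem:realize}
If a model has an obstruction, then there is an $\eta>0$ with the following property. For all large $N$, every algorithm on $N$ machines has a restricted-assignment instance with $\ALG\ge\rho\,\OPT+\eta N$.
\end{lemma}
\begin{proof}
Let $\mu$ be the obstruction and $H$ its set of histories. Put $\bar c=\min\{c,\Lambda\}$. Each $h\in H$ has positive probability, and costs on $H$ are bounded below. So a policy affected by the truncation on $H$ has large expected truncated cost when $\Lambda$ is large. We can thus fix $\Lambda$ and $\eta>0$ with
\begin{equation}\label{eq:margin}
\inf_\sigma\E_\mu[\bar c(h,\sigma(h))]\ge\rho\,\E_\mu[\opt(Q)]+4\eta .
\end{equation}

\paragraph{The tree.}
Let $t_1<\dots<t_T$ be the release times occurring in $H$. A history $h\in H$ traces a path starting at $(\emptyset,1)$. From $(g,\ell)$ with $\ell\le T$, the path moves to $(g\tau,\ell)$ if $g\tau\preceq h$ and $r(\tau)=t_\ell$. If there is no such $\tau$, it moves to $(g,\ell+1)$. It ends at the leaf $(h,T+1)$. These paths form a finite tree. Let $p(w\mid v)$ be the probability under $\mu$ of moving from $v$ to its child $w$. Let $d\ge1$ bound the depth of the tree and the size of every $Q$ in the support.

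By balance, every offer $(g,\tau)$ occurring in the support has $g\tau\in H$, so $r(\tau)=t_\ell$ for some $\ell$. Such a pair is an offer of $h$ exactly when the path of $h$ visits $v=(g,\ell)$. Hence (\ref{eq:balance}) becomes
\begin{equation}\label{eq:local}
\E_\mu[Q(g,\tau)\mid v]=p\bigl((g\tau,\ell)\mid v\bigr).
\end{equation}

\paragraph{Cost-to-go.}
Define functions $U$ and $V$ from the leaves upward. At a leaf $v=(h,T+1)$, put $U(v,y)=\bar c(h,y)$. At an inner node $v=(g,\ell)$, put
\[
V(w,y)=\inf_{y'\sim_{t_\ell}y}U(w,y')\quad\text{for each child }w,\qquad U(v,y)=\sum_w p(w\mid v)\,V(w,y).
\]
At the root, let $V(\mathrm{root},y)$ be the constant $V_0=\inf_{y'}U(\mathrm{root},y')$. All these functions are bounded, and $V\le U$.

We claim that $V_0$ is at least the left side of (\ref{eq:margin}). Choose plans $y_v$ from the root downward, each within $\xi$ of the infimum defined by the plan of its parent. For $h\in H$, let $\sigma(h)$ be the plan at the leaf of $h$. For other $h$, use the longest prefix of $h$ in $H$. If $g\tau\in H$ and $r(\tau)=t_\ell$, then the leaves of $g$ and $g\tau$ both descend from $v=(g,\ell)$. Thus $\sigma(g)\sim_{t_\ell}y_v\sim_{t_\ell}\sigma(g\tau)$. If $g\tau\notin H$, then $\sigma(g\tau)=\sigma(g)$. So $\sigma$ is a policy, and its expected truncated cost is at most $V_0+(d+1)\xi$. Letting $\xi\to0$ proves the claim.

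\paragraph{The instance.}
Blocks are single machines, and kinds are types. Put $\delta=\eta/d$ and choose $B$ with $4\rho dK/B\le\eta$. We maintain \emph{groups} of machines, each located at a node. Initially all $N$ machines form one group at the root.

While some group is at an inner node $v=(g,\ell)$, take one with the smallest $\ell$. Partition it according to the vector $(\lfloor V(w,y_i)/\delta\rfloor)_w$, where $w$ ranges over the children of $v$ and $y_i$ is the current plan of machine $i$. Run each part $X$ as a pool. In each batch, $\lfloor p(w\mid v)|X|/B\rfloor$ machines leave toward the child $w$. For $w=(g\tau,\ell)$, these are the machines that receive a job of type $\tau$. For $w=(g,\ell+1)$, they are the machines removed without a job. The machines that leave in the same batch toward the same child form a new group at that child.

Release times never decrease, so this is a restricted-assignment instance. The depth and the branching are bounded independently of $N$. Hence there are $O(1)$ groups and pools, and $O(1)$ machines are abandoned.

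\paragraph{Cost of the algorithm.}
Consider $\Psi=\sum_i V(v_i,y_i)$, summed over machines that are not abandoned, where $v_i$ is the node of machine $i$. Initially $\Psi=NV_0$. If $w$ is a child of $(g,\ell)$, then $V(w,\cdot)$ is unchanged by revisions at times $t_\ell$ or later. So revisions of plans never change $\Psi$. They also do not change the values used to form a pool while that pool is waiting or running.

In a pool $X$ at $v$, the values $V(w,y_i)$ lie in an interval $[a_w,a_w+\delta]$ for each child $w$. Since $V\le U$, the contribution of $X$ before the run is at most $|X|(\sum_w p(w\mid v)a_w+\delta)$. After the run it is at least $|X|\sum_w p(w\mid v)a_w-O(1)$, whichever machines the algorithm chooses. The total decrease of $\Psi$ is therefore at most $\delta dN+O(1)$. At a leaf, $V$ is at most the true cost. Abandoned machines have costs bounded below. Hence
\begin{equation}\label{eq:alg}
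\ALG\ge NV_0-\eta N-O(1)\ge\rho N\,\E_\mu[\opt(Q)]+3\eta N-O(1).
\end{equation}

\paragraph{Cost of the optimum.}
In a group of $n$ machines at the leaf of $h$, give the label $Q$ to $\lfloor n\,\mu(Q\mid h)\rfloor$ machines, for each $Q$. An offer $(g,\tau)$ in the label, with $r(\tau)=t_\ell$, becomes a slot $(X,\tau)$, where $X$ is the pool that the machine joined at $(g,\ell)$. Unlabelled machines have no slots.

By induction from the leaves, a group of $n$ machines at a node $w$ contains $n\,\mu(h,Q\mid w)\pm O(1)$ machines that end with history $h$ and label $Q$. So a batch of a pool $X$ at $v$ contains $(|X|/B)\,\mu(h,Q\mid v)\pm O(1)$ such machines. By (\ref{eq:local}), its number of slots $(X,\tau)$ equals its number of jobs of type $\tau$, up to $O(1)$. Lemma~\ref{lem:shift} now gives
\[
\rho\,\OPT\le\rho N\,\E_\mu[\opt(Q)]+\eta N+O(1).
\]
Together with (\ref{eq:alg}), this yields $\ALG-\rho\,\OPT\ge2\eta N-O(1)$.
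\end{proof}

\begin{theorem}\label{thm:pd}
For a convex model and $\rho>0$, the following are equivalent.
\begin{enumerate}
\item For every $m$, some deterministic immediate-dispatch algorithm is $\rho$-competitive on restricted-assignment instances with $m$ machines.
\item For every $m$, some such algorithm is $\rho$-competitive on all instances with $m$ machines.
\item There is a $\rho$-valid price system.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:weak}, statement 3 implies statement 2, which implies statement 1. If statement 3 fails, then statement 1 fails by Lemmas~\ref{lem:alt} and~\ref{lem:realize}.
\end{proof}

Price systems can be combined. Consider a finite set of machines, possibly with different models. Let each job come with finitely many \emph{options}, one of which must be chosen on arrival. An option places one type on each machine of some set, and incurs a penalty $a\ge0$. A path in a network is an option, and so is rejection.

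\begin{corollary}\label{cor:transfer}
Suppose that $\rho\ge1$, or that all penalties are zero. If each model has a $\rho$-valid price system, then the problem with options has a $\rho$-competitive algorithm. In particular, this holds if each model is convex and satisfies statement 1 of Theorem~\ref{thm:pd}.
\end{corollary}
\begin{proof}
Choose the option minimizing $\rho a$ plus the sum of the prices of its types. Let $A$ and $A^*$ be the total penalties of the algorithm and of the optimum. Let $Q_i$ be the offers on machine $i$ given by the options of the optimum. Our choice gives $\rho A+\sum_i\Phi_i(h_i)\le\rho A^*+\sum_i\pi_i(Q_i)$. Add (\ref{eq:valid}) for each pair $(h_i,Q_i)$, and use $A\le\rho A$.
\end{proof}

\section{Minimizing Energy plus Lost Values on Unrelated Machines}\label{sec:energy}

\paragraph{The problem.}
Job $j$ has a window $[r_j,d_j]$ of positive length, a value $a_j\in(0,\infty]$, and a volume $p_{ij}$ on each allowed machine $i$. Preemption is allowed and migration is not. A machine at speed $z$ uses power $P(z)<\infty$, where $P$ is convex, $P(0)=0$, and $P(z)>0$ for $z>0$. The cost is the energy plus the values of the jobs not completed. Nguyen \cite{Ng14} studied the case of one machine.

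\paragraph{Formulation.}
For a non-negative sequence $w$ of finite support, put $W_k=w_1+\dots+w_k$ and $W_0=0$. Let
\[
R=R(P)=\sup_{w\ne0}\frac{\sum_{k\ge1}2^{-k}P(W_{k-1})}{\sum_{k\ge1}2^{-k}P(w_k)}.
\]
A sequence with one non-zero term shows that $R\ge1$. If $R<\infty$, define the Bellman function
\[
\varphi(z)=\sup_w\sum_{k\ge1}2^{-k}\bigl[P(z+W_{k-1})-R\,P(w_k)\bigr].
\]

\begin{lemma}\label{lem:phi}
The function $\varphi$ is finite, convex and non-decreasing, with $\varphi(0)=0$. For all $z,u\ge0$,
\begin{equation}\label{eq:phi}
P(z)+\varphi(z+u)-\varphi(z)\le\varphi(z)+R\,P(u).
\end{equation}
\end{lemma}
\begin{proof}
The function is a supremum of convex non-decreasing functions, and $\varphi(0)=0$ by the definition of $R$. Restricting to $w_1=u$ gives $\varphi(z)\ge\frac12[P(z)-RP(u)]+\frac12\varphi(z+u)$. At $z=0$ this shows that $\varphi(u)\le RP(u)<\infty$. Rearranging gives (\ref{eq:phi}).
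\end{proof}

\paragraph{Algorithm.}
A machine with history $g$ keeps a speed profile $s_g$. It inserts a job by raising the lowest speeds in the job's window until the added volume is that of the job, as in \cite{Ng14}. This minimizes the increase of $\int\varphi(s(t))\,dt$, because $\varphi$ is convex and non-decreasing. That increase is the price. Job $j$ goes to the cheapest machine, unless all prices exceed $Ra_j$, in which case it is rejected.

\begin{theorem}\label{thm:energy}
For energy plus lost values, a ratio $\rho$ is achievable by deterministic immediate dispatch on every number of unrelated machines if and only if $\rho\ge R(P)$.
\end{theorem}
\begin{proof}
Suppose that $R<\infty$. We have $\Phi(h)=\int\varphi(s_h)$. Let $Q$ be a multiset of offers of $h$. Let $u_q$ be the speed given to $q\in Q$ in a minimum-energy schedule of $Q$, and put $u=\sum_q u_q$. For $q=(g,\tau)$, the price is at most $\int[\varphi(s_g+u_q)-\varphi(s_g)]$, and $s_g\le s_h$. By convexity and (\ref{eq:phi}),
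\[
\pi(Q)\le\sum_q\int[\varphi(s_h+u_q)-\varphi(s_h)]\le\int[\varphi(s_h+u)-\varphi(s_h)]\le\Phi(h)-\int P(s_h)+R\,\opt(Q).
\]
The system is thus $R$-valid. The proof of Corollary~\ref{cor:transfer}, which uses only (\ref{eq:valid}), shows that the algorithm is $R$-competitive.

Conversely, let $\rho$ be achievable. Use only jobs with window $[0,1]$ and infinite value. A machine with total volume $z$ needs energy at least $P(z)$, and this amount suffices. So $\rho$ is achievable in the one-plan model where $c$ and $\opt$ both equal $P$ of the total volume. By Theorem~\ref{thm:pd}, that model has a $\rho$-valid system.

Fix volumes $w_1,\dots,w_n>0$ and put $\Phi_k=\Phi(w_1,\dots,w_k)$. Apply (\ref{eq:valid}) to $h=(w_1,\dots,w_{k-1})$ and the single offer $(h,w_k)$. This gives
\[
2^{-k}\Phi_k-2^{-(k-1)}\Phi_{k-1}\le2^{-k}\bigl[\rho P(w_k)-P(W_{k-1})\bigr].
\]
The case $Q=\emptyset$ gives $2^{-n}\Phi_n\ge2^{-n}P(W_n)=\sum_{k>n}2^{-k}P(W_n)$. Summing over $k\le n$ shows that the quotient defining $R$ is at most $\rho$. Zero volumes follow by continuity.
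\end{proof}

For $P(z)=z^\alpha$, substitute $b_k=2^{-k/\alpha}w_k$. Then $R^{1/\alpha}$ is the norm on $\ell_\alpha$ of convolution with $(2^{-k/\alpha})_{k\ge1}$, which is the sum of this sequence. So $R=(2^{1/\alpha}-1)^{-\alpha}$, the constant known from load balancing \cite{Car,LLN}.

\section{Minimizing Flow-Time with Speed Augmentation}\label{sec:flow}

\paragraph{The problem.}
Job $j$ has a weight $w_j>0$ and a volume $p_{ij}>0$ on each allowed machine $i$. Preemption is allowed and migration is not. The cost is $\sum_j w_j(C_j-r_j)$, where $C_j$ is the completion time of $j$. Total flow-time is the case of unit weights. The algorithm has speed $s>1$ and the optimum has speed $1$. Define
\[
\rho(s)=\frac{s}{s-1}\quad\text{for }1<s\le2,\qquad\rho(s)=\frac4s\quad\text{for }s\ge2 .
\]

\paragraph{Algorithm.}
We use the greedy algorithm of \cite{AGK}. Each machine runs the pending job with the largest ratio of weight $w_k$ to remaining volume $q_k$. A new job of weight $w$ and volume $p$ increases the cost of the machine's plan by
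\[
\Delta=\frac1s\Bigl(wp+\sum_k\min\{wq_k,\,w_kp\}\Bigr),
\]
where the sum is over pending jobs. The job goes to a machine minimizing $\Delta$.

\begin{lemma}\label{lem:flowup}
If all weights are $1$, or if $s\ge2$, then the prices $\pi=\frac{s}{s-1}\Delta$ are $\frac{s}{s-1}$-valid.
\end{lemma}
\begin{proof}
Fix $h$ and $Q$. Let $W(t)$ be the pending weight in the schedule of $h$. Its cost is $c(h)=\int W$, and $\Phi(h)=\frac{s}{s-1}c(h)$. Consider an offer in $Q$ with release time $r$, weight $w$ and volume $p$. In an optimal unit-speed schedule of $Q$, it has flow-time $F$ and runs during a set $A\subseteq[r,r+F]$ of measure $p$. We claim that
\begin{equation}\label{eq:flow}
s\Delta\le swF+\int_A W(t)\,dt .
\end{equation}

Suppose first that $s\ge2$. Among the jobs pending at the offer, those finished by time $t$ had total remaining volume at most $s(t-r)$. Hence $\sum_k\min\{wq_k,w_kp\}\le ws(t-r)+pW(t)$. The average of $t-r$ over $A$ is at most $F-p/2$. Averaging and using $wp\le wsp/2$ gives (\ref{eq:flow}).

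Now suppose that all weights are $1$. Let $q_1\le\dots\le q_n$ be the remaining volumes at the offer, and put $S_k=q_1+\dots+q_k$. Then $W(t)\ge|\{k:S_k>s(t-r)\}|$ for $t\ge r$. So index $k$ contributes a non-negative amount to $\int_AW$, which is at least $p-(F-S_k/s)^+$. Let $b\ge0$ be the last index with $S_b<sF$. Each $k>b$ contributes $p$. If $b\ge1$, then index $b$ contributes at least $p-(sF-S_b)$, and
\[
sF+\int_AW\ \ge\ p+S_b+(n-b)p\ \ge\ s\Delta .
\]
If $b=0$, the same bound follows from $sF\ge p$.

The sets $A$ of different offers are disjoint. Summing (\ref{eq:flow}) gives $\sum_Q\Delta\le\opt(Q)+c(h)/s$. Multiplying by $\frac{s}{s-1}$ and adding $c(h)$ gives (\ref{eq:valid}).
\end{proof}

\begin{lemma}\label{lem:flowlow}
Every achievable ratio $\rho$ is at least $\rho(s)$, even for restricted assignment with unit volumes and unit weights.
\end{lemma}
\begin{proof}
The ratio $\rho$ is also achievable in the one-plan model where $c(h)$ is the minimum total flow-time of $h$ at speed $s$. Take the price system given by Theorem~\ref{thm:pd}. Let $\Phi_k$ be the total price of $k$ jobs released at time $0$. Put $\pi_k=\Phi_{k+1}-\Phi_k$ and $\kappa=\limsup 2\Phi_k/k^2$. Using $q$ copies of the offer of one more job at time $0$, we get
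\begin{equation}\label{eq:static}
\frac{k^2}{2s}+q\,\pi_k\le\Phi_k+\rho\,\frac{q(q+1)}2 .
\end{equation}
The choice $q=k+1$ gives $\frac{\Phi_{k+1}}{k+2}\le\frac{\Phi_k}{k+1}+\frac\rho2$. Hence $\kappa\le\rho<\infty$.

Next, follow the $k$ jobs by one job at each time $1,\dots,n$, where $n=\lceil k/(s-1)\rceil$. Let $Q$ consist of the offers at which these $n$ jobs were accepted. Then $\pi(Q)=\Phi(h)-\Phi_k$ and $\opt(Q)=n$. At least $k-1-(s-1)t$ jobs are pending at time $t\le n$. So (\ref{eq:valid}) gives
\[
\frac{(k-1)^2}{2(s-1)}\le c(h)\le\Phi_k+\rho n,\qquad\text{and therefore}\qquad\kappa\ge\frac1{s-1}.
\]

Finally, take $q=\lceil\kappa k/\rho\rceil$ in (\ref{eq:static}). Since $\Phi_k=\sum_{l<k}\pi_l$, we obtain
\[
\kappa\le\limsup_k\frac{\pi_k}{k}\le\frac{\rho\,(\kappa-1/s)}{2\kappa}+\frac\kappa2 .
\]
Thus $\rho\ge\kappa^2/(\kappa-1/s)$. Over $\kappa\ge1/(s-1)$, the right side is smallest at $\kappa=\max\{1/(s-1),\,2/s\}$, where it equals $\rho(s)$.
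\end{proof}

\begin{theorem}\label{thm:flow}
For total flow-time at speed $s>1$, and for weighted flow-time at speed $s\ge2$, the smallest ratio achievable by deterministic immediate dispatch on every number of unrelated machines is $\rho(s)$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:flowlow} gives the lower bound. Lemmas~\ref{lem:weak} and~\ref{lem:flowup} give the upper bound when $s\le2$.

Let $s>2$ and $\gamma=s/2$. By rescaling volumes, the greedy algorithm costs at most twice the optimum at speed $\gamma$. It remains to show that this optimum is at most $\OPT/\gamma$. Keep the optimal unit-speed assignment, and give job $j$ the deadline $r_j+(C_j-r_j)/\gamma$. If its window lies in $[a,b]$, then $C_j\le r_j+\gamma(b-r_j)\le a+\gamma(b-a)$. On each machine, such jobs therefore have total volume at most $\gamma(b-a)$. So earliest deadline first meets all these deadlines at speed $\gamma$.
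\end{proof}

We do not determine the exact ratio for weighted flow-time when $1<s<2$.

\section{Dual Fitting is Complete without Convexity}\label{sec:df}

\paragraph{The problem.}
We now consider an arbitrary model from Section~\ref{sec:frame}. A dual-fitting analysis chooses $\lambda$ after seeing the whole instance $I$, and shows that $\ALG(I)\le\rho L(\lambda)$. Such a choice exists exactly when $\ALG(I)\le\rho D(I)$.

\subsection{Analysis against the Lagrangian Bound}

Fix $m$, a number $\eta>0$, an integer $d\ge1$, and a finite set $\mathcal J$ of jobs for $m$ machines. Let $t_1<\dots<t_T$ be their release times. Consider the following game.

The scheduler chooses initial plans, and stages $1,\dots,T$ follow. In stage $\ell$, the adversary releases jobs of $\mathcal J$ with release time $t_\ell$, one at a time, and the scheduler assigns each of them. Repetitions are allowed, but at most $d$ jobs are released in the whole game. When the adversary closes the stage, the scheduler may revise each plan within $\sim_{t_\ell}$. The adversary wins if the final cost exceeds $\rho D(I)+\eta$, where $I$ is the instance released.

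\begin{lemma}\label{lem:game}
If no algorithm on $m$ machines satisfies $\ALG\le\rho D$ on all instances, then the adversary has a winning strategy for some $\eta$, $d$ and $\mathcal J$.
\end{lemma}
\begin{proof}
An algorithm specifies, for each instance, the machine of its last job and $m$ plans. The consistency conditions on plans are closed, so the algorithms form a compact space. Each condition $\ALG(I)\le\rho D(I)+\eta$ is closed. By assumption, these conditions have empty intersection over all $I$ and all $\eta>0$. So there are a finite set $\mathcal I$ of instances and an $\eta>0$ such that every algorithm fails the condition on some $I\in\mathcal I$. Let $\mathcal J$ contain the jobs of these instances, and let $d$ bound their lengths.

The game has perfect information and bounded length, so one player has a winning strategy. Suppose that it is the scheduler. For an instance $I$ of at most $d$ jobs from $\mathcal J$, use the assignments and the final plans of the play in which exactly $I$ is released. If a further job $J$ has release time $t_\ell$, then the plays for $I$ and $IJ$ agree up to a position in stage $\ell$. Their final plans are therefore related by $\sim_{t_\ell}$. Once the input leaves this class of instances, keep the plans and assign jobs arbitrarily. This defines an algorithm that meets the condition on all of $\mathcal I$, a contradiction.
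\end{proof}

\begin{theorem}\label{thm:df}
Fix any model and $\rho>0$. Suppose that for every $m$, some deterministic immediate-dispatch algorithm satisfies $\ALG\le\rho\,\OPT$ on all instances with $m$ machines. Then for every $m$, some such algorithm satisfies $\ALG\le\rho\max_\lambda L(\lambda)$ on all instances with $m$ machines.
\end{theorem}
\begin{proof}
Suppose that the conclusion fails for some $m$, and take the winning strategy from Lemma~\ref{lem:game}. Consider any algorithm on $N$ blocks of $m$ machines. The kinds are the jobs of $\mathcal J$. Choose $B$ with $4\rho dK/B\le\eta/2$.

\paragraph{The instance.}
We play a separate game on each block, starting from the algorithm's initial plans. Initially all blocks form one group. In stage $\ell$, take a group that has not closed the stage, and partition it according to the next move of the strategy in each block. The blocks whose move is to close the stage form a group that waits. A part $X$ whose move is to release $J$ is run as a pool with the single kind $J$, with $n_J=\lfloor|X|/B\rfloor$ and $n_0=0$. Each member receives exactly one job, and the machine that receives it is the scheduler's reply in that block. The members of each batch form a new group.

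When all groups have closed stage $\ell$, we take the algorithm's current plans as the scheduler's revisions. These are legal moves, because every revision since the previous stage was made at time $t_\ell$.

There are $O(1)$ groups and pools, and $O(1)$ blocks are abandoned. Every other block $u$ ends a play won by the adversary, with some instance $I_u$. Costs on abandoned blocks are bounded below. Hence
\[
\ALG\ge\rho\sum_u D(I_u)+\eta N-O(1).
\]

\paragraph{Cost of the optimum.}
The $n$ blocks of a final group have the same instance $I$, and they received its jobs in the same batches. Let $x$ be an optimal solution of (\ref{eq:config}) for $I$. For each $i$ and $O$, give the set $O$ to $\lfloor nx_{i,O}\rfloor$ of the $n$ copies of machine $i$, with at most one set per copy. Each $j\in O$ becomes a slot of the pool in which these blocks received their $j$-th job.

Since $\sum_i\sum_{O\ni j}x_{i,O}=1$, the group holds $n\pm O(1)$ slots of each of its pools. The members of a batch consist of final groups and $O(1)$ abandoned blocks. So they hold $n_J\pm O(1)$ slots of their pool. Lemma~\ref{lem:shift} gives
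\[
\rho\,\OPT\le\rho\sum_u D(I_u)+\eta N/2+O(1).
\]
For large $N$, no algorithm on $mN$ machines is $\rho$-competitive. This contradicts the hypothesis.
\end{proof}

\subsection{Prices without Convexity}

\begin{corollary}\label{cor:square}
In any model, suppose that $\rho$ is achievable on restricted-assignment instances. Suppose also that some policy satisfies $c(h,\sigma(h))\le\rho_1c_*(h)$ for all $h$, where $\rho_1>0$. Then there is a $\rho\rho_1$-valid price system. If $\opt(h)=c_*(h)$ for all $h$, one can take $\rho_1=\rho$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:pd} to the one-plan model with cost $c_*$. Multiply the resulting prices by $\rho_1$, and schedule with $\sigma$. For the last statement, let $\sigma$ be the given algorithm for $m=1$.
\end{proof}

\begin{theorem}\label{thm:gap}
There is a model with five types and two plans in which ratio $1$ is achievable, but no price system is $\rho$-valid for $\rho<9/8$.
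\end{theorem}
\begin{proof}
Type $u$ is released at time $0$, types $e_1,e_2,e_3$ at time $1$, and type $z$ at time $2$. The plans are $y\in\{1,3\}$. They are equivalent for $t\le1$ and inequivalent for $t>1$. A multiset with $a$ copies of $u$ and $b$ copies of $z$ has benchmark cost $4\max\{a,b\}$.

A history has \emph{class $k$} if it contains $u$ and its first job released at time $1$ is $e_k$. A history with no class costs $0$. The other costs are as follows.
\[
\begin{array}{l|ccc}
 &\text{class }1&\text{class }2&\text{class }3\\\hline
\text{fewer than two copies of }z&2&0&y\\
\text{at least two copies of }z&2&6&8-y
\end{array}
\]

Dispatch jobs arbitrarily, and let $n_k$ be the current number of machines of class $k$. Use $y=3$ on all machines if $n_1\ge n_2$, and $y=1$ otherwise. The counts do not change after time $1$, so this is an online algorithm. Consider a machine with $a$ copies of $u$ and $b$ copies of $z$. Its cost minus $ya+(4-y)b$ is at most $2-y$ in class $1$, at most $y-2$ in class $2$, and at most $0$ otherwise. These differences sum to at most $(y-2)(n_2-n_1)\le0$. So if the instance has $U$ jobs of type $u$ and $Z$ jobs of type $z$, then
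\[
\ALG\le yU+(4-y)Z\le4\max\{U,Z\}\le\OPT .
\]

Now take a $\rho$-valid system and put $p=\pi(\emptyset,u)$. Many copies of the offer $(u,e_k)$ in (\ref{eq:valid}) show that $\pi(u,e_k)\le0$. For $g=ue_k$ or $g=ue_kz$, take equally many copies of the offers $(\emptyset,u)$ and $(g,z)$, and let their number grow. This shows that $p+\pi(g,z)\le4\rho$. The case $Q=\emptyset$ then bounds the cost of $ue_k$ by $p$, and the cost of $ue_kzz$ by $8\rho-p$.

The policy uses the same plan $y$ on $ue_3$ and on $ue_3zz$. If $y=3$, then class $3$ gives $p\ge3$ and class $2$ gives $8\rho-p\ge6$. If $y=1$, then class $1$ gives $p\ge2$ and class $3$ gives $8\rho-p\ge7$. In both cases $8\rho\ge9$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AGK} S.~Anand, N.~Garg and A.~Kumar. Resource augmentation for weighted flow-time explained by dual fitting. SODA, 2012.
\bibitem{ANR} Y.~Azar, J.~Naor and R.~Rom. The competitiveness of on-line assignments. \emph{J. Algorithms} 18, 1995.
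\bibitem{BDK} S.~Banerjee, R.~N. Deo-Campo Vuong and R.~Kleinberg. Water-filling is universally minimax optimal. arXiv:2603.26893, 2026.
\bibitem{BBKTW} S.~Ben-David, A.~Borodin, R.~Karp, G.~Tardos and A.~Wigderson. On the power of randomization in on-line algorithms. \emph{Algorithmica} 11, 1994.
\bibitem{Car} I.~Caragiannis. Better bounds for online load balancing on unrelated machines. SODA, 2008.
\bibitem{CGKM} J.~S. Chadha, N.~Garg, A.~Kumar and V.~N. Muralidhara. A competitive algorithm for minimizing weighted flow time on unrelated machines with speed augmentation. STOC, 2009.
\bibitem{DH} N.~R. Devanur and Z.~Huang. Primal dual gives almost optimal energy efficient online algorithms. SODA, 2014.
\bibitem{DJ} N.~R. Devanur and K.~Jain. Online matching with concave returns. STOC, 2012.
\bibitem{GKP} A.~Gupta, R.~Krishnaswamy and K.~Pruhs. Online primal-dual for non-linear optimization with applications to speed scaling. WAOA, 2012.
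\bibitem{GMUX} V.~Gupta, B.~Moseley, M.~Uetz and Q.~Xie. Greed works: online algorithms for unrelated machine stochastic scheduling. arXiv:1703.01634, 2017.
\bibitem{KMPS} T.~Kesselheim, M.~Molinaro, K.~Patton and S.~Singla. Online algorithms via minimax and posterior matching. arXiv:2608.01616, 2026.
\bibitem{KP} P.~Kling and P.~Pietrzyk. Profitable scheduling on multiple speed-scalable processors. SPAA, 2013.
\bibitem{LLN} K.~Li, Y.~Li and V.~Nagarajan. Tight analysis for online generalized network design with power functions. arXiv:2611.30912, 2026.
\bibitem{Ng13} Nguyen Kim Thang. Lagrangian duality in online scheduling with resource augmentation and speed scaling. ESA, 2013.
\bibitem{Ng14} Nguyen Kim Thang. Lagrangian duality based algorithms in online scheduling. arXiv:1408.0965, 2014.
\bibitem{Ng17} Nguyen Kim Thang. Online primal-dual algorithms with configuration linear programs. arXiv:1708.04903, 2017.
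\bibitem{Rou} T.~Roughgarden. Intrinsic robustness of the price of anarchy. \emph{J. ACM} 62, 2015.
\end{thebibliography}

\appendix
\section*{Appendix}

We check that the usual preemptive models satisfy the conditions of Section~\ref{sec:frame}. The applications do not depend on this check. Their upper bounds use only inequality (\ref{eq:valid}), and their lower bounds use models with one plan.

Let a plan record, for each $k\ge1$ and each rational $q\ge0$, the work done before time $q$ on the $k$-th job of the machine. Take $Y=[0,\infty]^{\mathbb N\times\mathbb Q_{\ge0}}$, which is compact and metrizable. Let $y\sim_t y'$ mean that the coordinates with $q<t$ agree. This relation is closed. Put $c(h,y)=\infty$ unless $y$ describes a feasible schedule of $h$, where jobs may share the machine.

Suppose that speeds are bounded, or that the cost includes the energy $\int s(t)^\alpha dt$ with $\alpha>1$. Suppose also that each job either has a deadline or pays its fractional or integral flow-time with a positive weight. Take a convergent sequence of plans of bounded cost. Along a subsequence, the speed functions converge weak-$*$ in $L^\infty$ or weakly in $L^\alpha$. The limit respects release times and deadlines. It completes every job, because deadlines or bounded flow-times keep work from escaping to infinity. Its energy, fractional flow-times and completion times are at most the corresponding lower limits. Hence $c(h,\cdot)$ is lower semicontinuous.

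The average of two policies is a policy, and the average of two feasible schedules is feasible. Energy and fractional flow-time are convex in the speeds, so models with these costs are convex. Total flow-time at fixed speed is convex as well, because shortest remaining processing time is optimal on every history.

\end{document}
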